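# MARGINAL VALUES IN NONCONVEX PROGRAMMING AND THE INERTIA OF THE LAGRANGIAN HESSIAN

Claude

*Autonomous unpublished manuscript*

A nonlinear program with $\mathscr C^2$ data and nonunique Lagrange multipliers is studied under a boundedness assumption, at a parameter where its optimal value is Lipschitz stable. Suppose that at each optimal solution the critical cone is a subspace and the classical second-order sufficient condition holds. The directional derivatives of the optimal value then depend on second derivatives only through the number of negative eigenvalues of the reduced Lagrangian Hessian, viewed as a function of the multiplier. Under a nondegeneracy condition they are given explicitly by Euler characteristics.

There is a global counterpart for minimizing a quadratic form on the unit sphere subject to constraints on $m$ other forms. The optimal value function is determined by the $m+1$ lowest eigenvalues of the Lagrangian, whatever the duality gap. For normalized data, the set of attainable values depends continuously on the $1+m(m+1)/2$ lowest eigenvalues of the linear combinations of the forms, uniformly in the number of variables.

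*Key words:* Marginal Values, Second-Order Multipliers, Inertia, Nonconvex Duality, Joint Numerical Range.

## 1. Introduction

Let $V\subset\mathbb R^d$ be open, and let $f_0,\dots,f_m$ be of class $\mathscr C^2$ on $V\times\mathbb R^n$. We write $p(v)$ for the optimal value and $X(v)$ for the solution set of

$$\text{minimize } f_0(v,x)\quad\text{subject to}\quad f_i(v,x)\le0\ \ (1\le i\le s),\qquad f_i(v,x)=0\ \ (s<i\le m).\tag{$P_v$}$$

We ask what must be known about the Lagrange multipliers in order to fix the marginal values, that is, the Hadamard derivatives

$$p'(v;k)=\lim_{t\downarrow0,\ k'\to k}\frac{p(v+tk')-p(v)}{t}.\tag{1.1}$$

The inf-boundedness condition of Rockafellar [19] is assumed throughout. Given $\bar v\in V$ and $\alpha\in\mathbb R$, it requires an $\varepsilon>0$ such that the pairs $(v,x)$ with $|v-\bar v|\le\varepsilon$, $f_0(v,x)\le\alpha$ and constraint violations at most $\varepsilon$ form a bounded set.

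Fix $v$ with $p(v)<\infty$, and put $l=f_0+\sum y_if_i$. For $x\in X(v)$, let $Y(x)$ be the polyhedron of first-order multiplier vectors. Thus $y\in Y(x)$ when $\nabla_xl(v,x,y)=0$, and $y_i\ge0=y_if_i(v,x)$ for $i\le s$. The critical cone $W(x)$ consists of the vectors $w$ with $\nabla_xf_i(v,x)\cdot w\le0$ for $i=0$ and for the active inequalities, and $\nabla_xf_i(v,x)\cdot w=0$ for $i>s$. Set

$$c_{x,k}(y)=\nabla_vl(v,x,y)\cdot k,\qquad H_x(y)=\nabla^2_{xx}l(v,x,y).\tag{1.2}$$

Both are affine in $y$.

For convex problems satisfying a constraint qualification, Gol'shtein [14] obtained the marginal value as $\min_x\max_y c_{x,k}(y)$. Without convexity, Rockafellar [19] enclosed it between two expressions of this kind. The lower one uses the multipliers of the augmented Lagrangian, whose Hessians have no negative curvature on $W(x)$. The upper one uses the larger sets of [18], which tolerate a limited number of negative directions. A formula results when the bounds meet, but in general the marginal value may lie strictly between them.

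Later work [8, 9, 13] expresses the marginal value through a nonconvex quadratic problem in the primal space, which involves the full Hessians. For definable data, Bolte, Pauwels and Traoré [7] have shown that the multipliers generate a conservative field for $p$. At a prescribed parameter this again gives only bounds.

We shall show that the information missing from the two bounds of [19] is carried by the multipliers with one, two, three or more negative directions. The eigenvectors and the sizes of the eigenvalues are not needed. Section 2 contains the global form of this principle, and the proofs are in Sections 3 and 4.

Let $\bar p(u,v)$ be the optimal value when each constraint function $f_i$ is replaced by $f_i+u_i$. We use two hypotheses.

**(A1)** The function $\bar p$ is finite and Lipschitz continuous near $(0,v)$.

**(A2)** For each $x\in X(v)$ the set $Y(x)$ is nonempty, and every nonzero $w\in W(x)$ has $w\cdot H_x(y)w>0$ for some $y\in Y(x)$.

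Condition (A1) holds if every optimal solution satisfies the Mangasarian–Fromovitz condition, or merely the second-order constraint qualification of [19]; see the proof of Theorem 5 there. Condition (A2) is the weak second-order sufficient condition. For an affine function $c$ on $Y(x)$, define

$$\gamma_x(c)=\inf_{w\in W(x)}\ \sup_{y\in Y(x)}\Big[c(y)+\tfrac12\,w\cdot H_x(y)w\Big].\tag{1.3}$$

**Proposition 1.** *Under* (A1) *and* (A2)*, the set $X(v)$ is finite, the derivatives* (1.1) *exist and are finite, and*

$$p'(v;k)=\min_{x\in X(v)}\gamma_x(c_{x,k}).\tag{1.4}$$

This is the primal formula just mentioned. We include its proof because the literature states it under first-order constraint qualifications.

Write ind for the number of negative eigenvalues. When $W(x)$ is a subspace, we restrict the form $H_x(y)$ to it and introduce the *index sets*

$$Y_j(x)=\{y\in Y(x)\mid \operatorname{ind}H_x(y)\le j\},\qquad j=0,1,\dots.\tag{1.5}$$

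The set $Y_0(x)$ is the usual second-order multiplier set.

**Theorem 1.** *Assume* (A1)*. Suppose that for each $x\in X(v)$ the cone $W(x)$ is a subspace on which $H_x(y)$ is positive definite for at least one $y\in Y(x)$. Then* (1.4) *holds, and each functional $\gamma_x$ is determined by the sets*

$$Y_0(x)\subset Y_1(x)\subset\dots\subset Y_{q-1}(x)\subset Y(x),\qquad q=\dim Y(x).\tag{1.6}$$

*That is, two such solutions with the same sets* (1.6) *have the same functional* (1.3)*, even if they belong to different problems with different numbers of variables.*

The cone $W(x)$ is a subspace whenever some multiplier vector is strictly complementary. Positive definiteness at one multiplier is the classical sufficient condition. Nothing is required of the other multipliers, whereas [19, Corollary 1] requires positive definiteness throughout the relative interior $\operatorname{ri}Y(x)$.

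If only the weak sufficient condition holds, a few eigenvalues can replace the index.

**Corollary 1.** *Assume* (A1) *and* (A2)*, and suppose each $W(x)$ is a subspace. Then $\gamma_x$ in* (1.4) *is determined by $Y(x)$ and the $q+1$ lowest eigenvalues of $H_x(y)$ on $W(x)$, as functions of $y\in Y(x)$.*

Theorem 1 also allows the Hessians to be exchanged for any convenient model with the same index sets.

**Corollary 2.** *In the setting of Theorem 1, suppose that for each $x$ there are an affine family of symmetric matrices $G(y)$, positive definite somewhere on $Y(x)$, and a positive integer $g$ with $(g+1)(g+2)>2(q+1)$, such that*

$$\min\{\operatorname{ind}H_x(y),\,q\}=\min\{g\operatorname{ind}G(y),\,q\}\quad\text{for all }y\in Y(x).$$

*Then $p'(v;k)=\min_{x\in X(v)}\sup_{y\in Y_0(x)}c_{x,k}(y)$.*

We turn to an explicit formula, for which $W(x)$ need not be a subspace. Let $\chi$ be the additive Euler characteristic of semialgebraic sets [11, Chapter 4]. It equals $(-1)^j$ on an open $j$-cell and agrees with the usual Euler characteristic on compact sets. Give each multiplier the weight

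$$\iota_x(y)=\chi\{w\in W(x)\mid w\cdot H_x(y)w\le0\}.$$

If $W(x)$ is a subspace, the weight is $+1$ or $-1$ according as the number of nonpositive eigenvalues is even or odd. Put

$$\Theta_{x,k}(t)=(-1)^q\sum_{j\in\mathbb Z}j\,\chi\{y\in\operatorname{ri}Y(x)\mid \iota_x(y)=j,\ c_{x,k}(y)\le t\}.\tag{1.7}$$

**Theorem 2.** *Under* (A1) *and* (A2)*,*

$$p'(v;k)\le\min_{x\in X(v)}\ \inf\{t\mid\Theta_{x,k}(t)\ne0\}.\tag{1.8}$$

*Equality holds if, for some $x$ attaining the minimum in* (1.4)*, the set of minimizing $w$ in* (1.3) *with $c=c_{x,k}$ has nonzero Euler characteristic. In particular it holds if that set is finite.*

The counting behind Theorem 2 is an inhomogeneous version of Agrachev's [1]. If the Hessians are positive on $W(x)\setminus\{0\}$ throughout $\operatorname{ri}Y(x)$, all weights in (1.7) are $1$ and the minimizing set is star-shaped. One then recovers the minimax formula of [19, Corollary 1].

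The condition for equality is generic in the following sense. Fix $x$ and $c$ with $\gamma_x(c)$ finite, and replace $H_x(y)$ by $H_x(y)+D$ with $D$ positive definite. The value (1.3) is concave in $D$, and each minimizer $w$ supplies the supergradient $\frac12ww^T$. For almost every $D$ the supergradient is unique, so there are at most two minimizers.

**Example.** Minimize $x_1+x_2+2x_3$ over $(x_1,x_2,x_3,w_1,w_2)$ subject to the six inequalities

$$\pm(w_1^2-w_2^2)\le x_1,\qquad \pm2w_1w_2\le x_2,\qquad \pm(w_1^2+w_2^2-v)\le x_3.$$

Here $p(v)=v$ for $v\ge0$. At $v=0$ the origin is the only solution. In terms of the differences of the paired multipliers, $Y$ is the box $|y_1|,|y_2|\le1$, $|y_3|\le2$. The eigenvalues of $\frac12H(y)$ are $y_3\pm(y_1^2+y_2^2)^{1/2}$, and $c(y)=-y_3$ for $k=1$. The bounds of [19] are $0$ and $2$.

In (1.7), a slice of $\operatorname{ri}Y$ at height $y_3>-1$ has weighted Euler characteristic $1$, and the slice at height $-1$ has $-7$. Hence $\Theta(t)=0$ for $t<1$ and $\Theta(1)=8$, which gives the correct value $p'(0;1)=1$.

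Cancellation can make (1.8) strict. For $Y=[-1,1]$, $W=\mathbb R^2$, $H(y)=2yI$ and $c(y)=-y$, one has $\gamma(c)=0$, but $\Theta$ vanishes for $t<1$. Theorem 1 has no such exception, and it needs a different proof.

## 2. Global results

A *pencil in $r$ variables* is a linear map $z\mapsto A(z)$ from $\mathbb R^r$ to the symmetric operators on a finite-dimensional Euclidean space $E_A$. Its quadratic map $Q_A:E_A\to\mathbb R^r$ is defined by

$$z\cdot Q_A(w)=w\cdot A(z)w.$$

For $C\subset\mathbb R^r$, let $C^*=\{u\mid z\cdot u\ge0\text{ for all }z\in C\}$. If $C$ is a closed convex cone, then

$$S_A=Q_A(E_A)+C^*\tag{2.1}$$

is the set of right-hand sides for which a system of quadratic equations and inequalities with multiplier cone $C$ is solvable.

**Theorem 3.** *Let $r\ge2$, and let $C\subset\mathbb R^r$ be a closed convex cone with nonempty interior. Let $A$ and $B$ be pencils, of possibly different sizes, that are both positive definite at some $e\in C$. If*

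$$\min\{\operatorname{ind}A(z),\,r-1\}=\min\{\operatorname{ind}B(z),\,r-1\}\quad\text{for all }z\in\operatorname{int}C,\tag{2.2}$$

*then $S_A=S_B$.*

Lagrangian duality recovers the convex hull of $S_A$ from the points of index zero. Conditions on the eigenvalues under which nothing is lost by convexification are given in [10, 15]. Theorem 3 concerns the nonconvex set itself.

The closest earlier results are of two kinds. Agrachev and Lerario [1, 2] compute the homology of a quadratic system by a spectral sequence. Its second term depends on the index sets, but its differentials involve characteristic classes of eigenvector bundles. Gaussian integrals, as used by Barvinok [4], decide solvability without eigenvectors, but they require the whole determinant. Related transforms occur in the theory of hyperbolic equations [3, 6]. We use such a transform to compare $A$ with $B$. We then show that the parts of the two determinants not fixed by (2.2) act only in directions along which a marginal value estimate of the type in [19] preserves solvability.

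Write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of a symmetric operator, with $\lambda_j=+\infty$ when $j$ exceeds the dimension.

**Corollary 3.** *Let $\varphi(u)$ be the optimal value in the problem*

$$\text{minimize }w\cdot A_0w\quad\text{subject to}\quad|w|=1,\quad w\cdot A_iw\le u_i\ \ (1\le i\le s),\quad w\cdot A_iw=u_i\ \ (s<i\le m).\tag{2.3}$$

*The function $\varphi$, including the set where it is finite, is determined by the $m+1$ functions*

$$y\mapsto\lambda_j\Big(A_0+\sum_{i=1}^my_iA_i\Big),\qquad j=1,\dots,m+1,\tag{2.4}$$

*on the set where $y_1,\dots,y_s\ge0$.*

**Proof.** Take the pencil $\theta I+y_0A_0+\sum y_iA_i$, with $r=m+2$ and $C$ defined by $y_0,y_1,\dots,y_s\ge0$. Its index, truncated at $m+1$, is determined on $\operatorname{int}C$ by (2.4). Moreover $\varphi(u)\le t$ exactly when $(1,t,u)\in S_A$. □

The first function in (2.4) gives the ordinary dual problem. The next $m$ account for the entire duality gap.

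For $E_A\ne\{0\}$, the *joint numerical range* of a pencil is

$$F(A)=\{Q_A(w)\mid |w|=1\}.$$

Its convex hull is classically described by spectral data; see [17]. Applying Theorem 3 to $\theta I+A(z)$ with $C=\mathbb R^{r+1}$ gives the range itself.

**Corollary 4.** *If two pencils in $r$ variables have $\lambda_j(A(z))=\lambda_j(B(z))$ for all $z$ and all $j\le r$, then $F(A)=F(B)$.*

In general $r-1$ eigenvalues do not suffice. For $r=2,3,5,9$, let $Q_A$ be the Hopf map on $\mathbb R^{2r-2}$. Then $A(z)$ has the eigenvalues $\pm|z|$, each $r-1$ times, and $F(A)$ is the unit sphere. Adjoining a zero row and column leaves $\lambda_1,\dots,\lambda_{r-1}$ unchanged and turns the range into the unit ball.

The dependence on the eigenvalues is also stable, uniformly in the size of the matrices. Call a pencil *normalized* if $\|A(z)\|\le|z|$ for all $z$. Put $\bar\lambda_j=\min\{\lambda_j,2\}$, so that for unit $z$ a missing eigenvalue is recorded as $2$. Define

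$$\kappa_r=1+\tfrac12r(r-1),\qquad \Delta(A,B)=\max_{|z|=1}\ \max_{j\le\kappa_r}\big|\bar\lambda_j(A(z))-\bar\lambda_j(B(z))\big|.\tag{2.5}$$

**Theorem 4.** *For every $r\ge1$ and $\delta>0$ there is an $\varepsilon>0$, depending only on $r$ and $\delta$, with the following property. If $A$ and $B$ are normalized pencils in $r$ variables on nonzero spaces of any dimensions, and $\Delta(A,B)\le\varepsilon$, then the Hausdorff distance between $F(A)$ and $F(B)$ is at most $\delta$.*

For two problems of the form (2.3), with $r=m+1$, this says that any unit vector in one has a counterpart in the other whose objective and constraint values differ by at most $\delta$. The eigenvalues are Lipschitz in $z$, so a finite list of them, of length depending only on $m$ and $\delta$, fixes the attainable values to that accuracy. Our proof gives no explicit estimate of $\varepsilon$, and we do not know whether $\kappa_r$ can be lowered to $r$.

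## 3. Comparison estimates

The first lemma is a quadratic counterpart of [19, Theorem 5], with the index count familiar from [1].

**Lemma 1.** *Let $C$ be as in Theorem 3, and let $A(e)$ be positive definite for some $e\in\operatorname{int}C$. Put*

$$L=\{z\in\operatorname{int}C\mid\operatorname{ind}A(z)\le r-2\}.$$

*Then $S_A$ is closed and $S_A+L^*\subset S_A$.*

**Proof.** If $Q_A(w_j)+c_j$ converges with $c_j\in C^*$, then $w_j\cdot A(e)w_j$ is bounded because $e\cdot c_j\ge0$. Closedness follows.

Let $u\notin S_A$, let $b=Q_A(w)+c$ be a nearest point of $S_A$, and put $z=b-u$. Since $b+C^*\subset S_A$, we have $z\in C$. With $J$ the derivative of $Q_A$ at $w$, the function

$$h\mapsto|z+Jh+Q_A(h)|^2$$

has its minimum at $h=0$. Therefore $z\cdot Jh=0$ for all $h$, which gives $A(z)w=0$ and $\operatorname{rank}J\le r-1$. Also $h\cdot A(z)h\ge0$ on $\ker J$.

If $w=0$, then $J=0$ and $A(z)$ has index zero. If $w\ne0$, then $Jw=2Q_A(w)\ne0$, and $A(z)$ is nonnegative on $\ker J\oplus\mathbb Rw$, a subspace of codimension at most $r-2$. In either case $z+\eta e\in L$ for every $\eta>0$. Hence $z\cdot a\ge0$ for all $a\in L^*$, and for $\tau\ge0$,

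$$\operatorname{dist}(u+\tau a,S_A)^2\le|z-\tau a|^2\le\operatorname{dist}(u,S_A)^2+\tau^2|a|^2.$$

The inequality between the outer terms also holds for $u\in S_A$. Starting at such a point and taking $N$ steps with $\tau=1/N$, we obtain $\operatorname{dist}(u+a,S_A)^2\le|a|^2/N$. Now let $N\to\infty$. □

We need Gårding's theorem on hyperbolic polynomials [12]. A real homogeneous polynomial $R$ with $R(e)>0$ is *hyperbolic* with respect to $e$ if $t\mapsto R(z+te)$ has only real roots for every real $z$. The theorem states that

$$\Gamma(R)=\{z\mid R(z+te)\ne0\text{ for all }t\ge0\}$$

is then an open convex cone, and that $R$ is hyperbolic with respect to each of its points. Factoring along a line gives

$$|R(z+\mathrm i\eta)|\ge R(z)>0\quad\text{for }z\in\Gamma(R),\ \eta\in\mathbb R^r.\tag{3.1}$$

If $A(e)$ is positive definite, then $\det A(z)$ and its real factors, suitably signed, are hyperbolic with respect to $e$.

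**Lemma 2.** *Let $A(e)$ and $B(e)$ be positive definite. Write*

$$\det A(z)/\det B(z)=R(z)/R'(z),\tag{3.2}$$

*where $R$ and $R'$ are coprime real polynomials, positive at $e$. Put $\Gamma=\Gamma(RR')$. Then*

$$Q_B(E_B)\subset Q_A(E_A)+\Gamma^*.$$

**Proof.** Let $\mu_A$ be the image of Lebesgue measure under the proper map $Q_A$. Its support is $Q_A(E_A)$. For $\zeta=e+\mathrm i\eta$, the Gaussian integral gives

$$\int\exp(-\zeta\cdot u)\,d\mu_A(u)=\pi^{\dim E_A/2}\,(\det A(\zeta))^{-1/2},\tag{3.3}$$

with the continuous branch that is positive at $e$. The same holds for $B$.

Fix $\delta>0$ and a smooth function $\phi\ge0$ supported in the ball of radius $\delta$, with $\phi(0)>0$. Its transform $\Phi(\zeta)=\int\exp(-\zeta\cdot u)\phi(u)\,du$ satisfies, for every $N$,

$$|\Phi(\zeta)|\le K_N(1+|\zeta|)^{-N}\exp(\delta|\operatorname{Re}\zeta|).\tag{3.4}$$

By (3.1), the function $\Psi=\Phi\,(R/R')^{1/2}$, with the root positive on $\Gamma$, is holomorphic on the convex tube $\Gamma+\mathrm i\mathbb R^r$. For $z\in\Gamma$ put

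$$\psi(u)=(2\pi)^{-r}\int\exp((z+\mathrm i\eta)\cdot u)\,\Psi(z+\mathrm i\eta)\,d\eta.$$

The integral converges by (3.1) and (3.4), and by Cauchy's theorem it does not depend on $z$.

If $\operatorname{dist}(u,\Gamma^*)>\delta$, there is a unit vector $z\in\Gamma$ with $z\cdot u<-\delta$. Using $tz$ with $t\ge1$ in the integral yields $|\psi(u)|\le K\exp(t(z\cdot u+\delta))$, with $K$ independent of $t$. Hence $\psi(u)=0$.

Taking $z=e$ instead shows that $\exp(-e\cdot u)\psi(u)$ is a Schwartz function with Fourier transform $\Psi(e+\mathrm i\eta)$. Consequently $\mu_A*\psi$ and $\mu_B*\phi$, after multiplication by $\exp(-e\cdot u)$, are continuous and integrable. By (3.2) and (3.3) their Fourier transforms agree up to a positive constant, so the functions do as well.

At any $u\in Q_B(E_B)$ we have $(\mu_B*\phi)(u)>0$, and therefore $(\mu_A*\psi)(u)\ne0$. Thus $u$ lies within $\delta$ of $Q_A(E_A)+\Gamma^*$. This set is closed, by the argument in Lemma 1, and $\delta$ is arbitrary. □

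**Proof of Theorem 3.** We may take $e\in\operatorname{int}C$. By (2.2), the set $L$ of Lemma 1 is the same for both pencils. We claim that $L\subset\operatorname{cl}\Gamma$.

Let $z\in L$ and $t_0\ge0$. Counted with multiplicity, the number of roots of $t\mapsto\det A(z+te)$ in $(t_0,\infty)$ is $\operatorname{ind}A(z+t_0e)$, and likewise for $B$. Since $z+t_0e\in L$, these numbers agree. The two determinants therefore have the same positive roots with the same multiplicities. By (3.2), every positive root of either $R(z+te)$ or $R'(z+te)$ is a root of both.

The leading coefficients of these polynomials in $t$ are nonzero constants, and $R$ and $R'$ are coprime. Their resultant is therefore a nonzero polynomial in $z$. If it does not vanish at $z\in L$, there are no positive roots, so $z\in\operatorname{cl}\Gamma$.

Such points are dense in $L$. Indeed, if $U\subset\operatorname{int}C$ is a neighborhood of $e$ on which $A$ is positive definite, then $z+\eta U\subset L$ for all $z\in L$ and $\eta>0$. This proves the claim.

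It follows that $\Gamma^*\subset L^*$. The two lemmas now give

$$Q_B(E_B)\subset Q_A(E_A)+L^*\subset S_A.$$

Hence $S_B\subset S_A$, and the reverse inclusion follows by symmetry. □

**Proof of Proposition 1.** Take $t_j\downarrow0$ and $k^j\to k$ along which the difference quotients converge to some $\beta$, which is finite by (A1). Choose $x^j\in X(v+t_jk^j)$. By inf-boundedness and continuity of $p$, we may suppose that $x^j\to x\in X(v)$. Put $\rho_j^2=|x^j-x|^2+t_j$, and pass to a subsequence with

$$(x^j-x)/\rho_j\to w,\qquad t_j/\rho_j^2\to\tau,\qquad |w|^2+\tau=1.$$

Since $t_j/\rho_j\to0$, first-order expansion of the $f_i$ shows that $w\in W(x)$. For $y\in Y(x)$ we have $p(v+t_jk^j)\ge l(v+t_jk^j,x^j,y)$. Expansion at $(v,x)$ and division by $\rho_j^2$ give

$$\tau\beta\ge\tau c_{x,k}(y)+\tfrac12w\cdot H_x(y)w\quad\text{for all }y\in Y(x).$$

Condition (A2) forces $\tau>0$, whence $\beta\ge\gamma_x(c_{x,k})$. The same argument with $t_j=0$ shows that the points of the compact set $X(v)$ are isolated.

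Conversely, let $x\in X(v)$, and let $w\in W(x)$ give a finite supremum $\alpha$ in (1.3), with $c=c_{x,k}$. Set

$$b_i=\nabla_vf_i(v,x)\cdot k+\tfrac12w\cdot\nabla^2_{xx}f_i(v,x)w.$$

By linear programming duality there is a vector $\xi$ for which $\nabla_xf_i(v,x)\cdot\xi+b_i$ equals $\alpha$ for $i=0$, is nonpositive for the active inequalities, and vanishes for $i>s$. As $t\downarrow0$ and $k'\to k$, the point $x+\sqrt t\,w+t\xi$ violates the constraints of $(P_{v+tk'})$ by $o(t)$, and its cost is at most $p(v)+t\alpha+o(t)$. By (A1),

$$p(v+tk')\le p(v)+t\alpha+o(t).$$

Together the two estimates prove (1.4). □

**Proof of Theorem 1 and its corollaries.** The hypotheses of the theorem imply (A2), so (1.4) holds. Fix $x$ and drop it from the notation. Identify the affine hull of $Y$ with $\mathbb R^q$, and let $C\subset\mathbb R^{q+1}$ be the closed cone generated by $\{1\}\times Y$. Its interior consists of the positive multiples of $\{1\}\times\operatorname{ri}Y$.

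Define a pencil on $W$ by $A(1,y)=\frac12H(y)$. Identify an affine function $c$ with the vector satisfying $c(y)=(1,y)\cdot c$, and a number $t$ with the constant function. Then (1.3) becomes

$$\gamma(c)=\inf\{t\mid t-c\in S_A\}.\tag{3.5}$$

Under the hypotheses of the theorem, $q=0$ gives simply $\gamma(c)=c(y)$. For $q\ge1$, consider two families of Hessians with the same sets (1.6), positive definite at $y$ and $y'$ respectively. Both points lie in the common set $Y_0$, so both families are positive definite at $(y+y')/2$. Condition (2.2) holds with $r=q+1$. Theorem 1 follows from Theorem 3 and (3.5).

For Corollary 1, apply Theorem 3 to $A(z)+\theta I$ on the cone $C\times\mathbb R_+$, with $r=q+2$. For fixed $z$ this pencil is positive definite when $\theta$ is large, and its index truncated at $q+1$ is determined by the given eigenvalues. The corresponding set (2.1) projects onto $S_A$.

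For Corollary 2 we may assume $q\ge1$. By the argument for Theorem 1, we can replace $H$ by the direct sum of $g$ copies of $G$. The image of the quadratic map is then a linear image in $\mathbb R^{q+1}$ of the positive semidefinite matrices of rank at most $g$. By the theorem of Barvinok and Pataki [5, 16], a system of $q+1$ linear equations with a positive semidefinite solution has one whose rank $\rho$ satisfies $\rho(\rho+1)\le2(q+1)$. The rank restriction is therefore void, and $S_A$ is a closed convex cone. Its dual consists of the $z\in C$ with $A(z)$ positive semidefinite, which is the closed cone generated by $\{1\}\times Y_0$. Hence $t-c\in S_A$ exactly when $c\le t$ on $Y_0$. □

**Proof of Theorem 2.** Fix $x$ and $k$, and put

$$Z_t=\{w\in W\mid c(y)+\tfrac12w\cdot H(y)w\le t\text{ for all }y\in Y\}.$$

By (A2) this set is compact. It is empty for $t<\gamma(c)$, and it is the set of minimizers for $t=\gamma(c)$. In view of Proposition 1, it suffices to prove that $\Theta(t)=\chi(Z_t)$.

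The Euler characteristic of a semialgebraic set can be computed by integrating that of its fibers [11, Chapter 4]. We do this in both orders for

$$T=\{(y,w)\in\operatorname{ri}Y\times W\mid c(y)+\tfrac12w\cdot H(y)w\le t\}.$$

The fiber over $w$ is obtained from $\operatorname{ri}Y$ by deleting a relatively open convex set, which is empty exactly when $w\in Z_t$. A nonempty set of this kind has characteristic $(-1)^q$, as does $\operatorname{ri}Y$. Thus $\chi(T)=(-1)^q\chi(Z_t)$.

For the fiber over $y$, divide $W$ into the origin and open rays. If $c(y)>t$, the fiber omits the origin and meets each ray in a closed half-line or not at all, so its characteristic is zero. If $c(y)\le t$, the fiber contains the cone $\{w\in W\mid w\cdot H(y)w\le0\}$. It meets every other ray in an interval $(0,a]$ or not at all, so its characteristic is $\iota(y)$. Hence $\chi(T)=(-1)^q\Theta(t)$. □

## 4. Estimates uniform in the dimension

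The proof of Theorem 4 treats boundary points of the range by induction on $r$. Interior points are then reached along segments.

**Lemma 3.** *Let $A$ be a pencil in $r$ variables. Let $b=Q_A(w)$, with $|w|=1$, be a nearest point of $F(A)$ to some $u\notin F(A)$, and put $y=(b-u)/|b-u|$. Then*

$$A(y)w=(y\cdot b)w,\qquad y\cdot b\le\lambda_r(A(y)).\tag{4.1}$$

*Every boundary point $b$ of $F(A)$ satisfies* (4.1) *for some unit vectors $y$ and $w$ with $b=Q_A(w)$.*

**Proof.** Let $J$ be the derivative of $Q_A$ at $w$. Stationarity gives $y\cdot Jh=0$ for $h\perp w$. This is the eigenvector equation, and it shows that $J$ has rank at most $r-1$ on $w^\perp$. For a unit vector $h\perp w$ with $Jh=0$,

$$Q_A(w\cos t+h\sin t)=b+(Q_A(h)-b)\sin^2t.$$

Minimality implies $h\cdot A(y)h\ge y\cdot b$. Thus $A(y)-(y\cdot b)I$ is nonnegative on $(\ker J\cap w^\perp)\oplus\mathbb Rw$, which has codimension at most $r-1$. The last assertion follows by letting $u$ tend to the boundary point. □

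We write $Z|K$ for the compression of an operator $Z$ to a subspace $K$.

**Lemma 4.** *Let $T$ and $Z$ be symmetric, with $\|Z\|\le1$, and let $\tau>0$ and $0<\sigma\le1/6$. Let $K^+$ and $K^-$ be the spectral subspaces of $T$ for $[-\tau,\tau]$ and $[-\sigma^2\tau,\sigma^2\tau]$. Suppose $T$ has $i$ eigenvalues below $-\tau$ and none in $[-\tau,-\sigma^2\tau)$. Then $M=T/(\sigma\tau)+Z$ satisfies*

$$\bar\lambda_j(Z|K^+)-3\sigma\le\bar\lambda_{i+j}(M)\le\bar\lambda_j(Z|K^-)+3\sigma\qquad(j\ge1).\tag{4.2}$$

**Proof.** We use the Courant–Fischer principle and the inequality $2|a||b|\le2\sigma|a|^2+|b|^2/(2\sigma)$.

The upper bound is trivial if $j>\dim K^-$. Otherwise put $\lambda=\lambda_j(Z|K^-)$. Let $a$ range over the span of the first $j$ eigenvectors of $Z|K^-$, and let $b$ range over the spectral subspace of $T$ below $-\tau$. On the resulting space of dimension $i+j$,

$$(a+b)\cdot M(a+b)\le(\lambda+3\sigma)|a|^2+\Big(1-\frac1{2\sigma}\Big)|b|^2\le(\lambda+3\sigma)|a+b|^2.$$

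For the lower bound put $\lambda=\bar\lambda_j(Z|K^+)$. Let $a$ range over a subspace of $K^+$ of codimension at most $j-1$ on which $a\cdot Za\ge\lambda|a|^2$. Let $b$ range over the spectral subspace of $T$ above $\tau$. The resulting space has codimension at most $i+j-1$, and on it

$$(a+b)\cdot M(a+b)\ge(\lambda-3\sigma)|a|^2+\Big(\frac1{2\sigma}-1\Big)|b|^2\ge(\lambda-3\sigma)|a+b|^2.\qquad\square$$

**Proof of Theorem 4.** For $r=1$ the range is the interval $[\lambda_1(A(1)),-\lambda_1(A(-1))]$, and the assertion is clear. Let $r\ge2$ and $0<\delta\le1$, and assume the theorem for $r-1$. Note that

$$\kappa_r=\kappa_{r-1}+r-1\ge r.$$

We take $\varepsilon<1$, so that among the first $\kappa_r$ eigenvalues the same ones are missing for $A$ and $B$. By symmetry it is enough to show that each point of $F(A)$ lies within $\delta$ of $F(B)$.

*Boundary points.* Let $\varepsilon'<1$ be a tolerance that works for $r-1$ and $\delta/2$, and put $\sigma=\varepsilon'/13$. Let $\nu$ be the size of a $\sigma$-net in the unit sphere of $\mathbb R^{r-1}$. Choose

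$$N>6\kappa_{r-1}\nu/\sigma+2r,\qquad \tau_\ell=\sigma^{2\ell}\delta/2\quad(0\le\ell\le N),\qquad\varepsilon\le\sigma\tau_N/2,\tag{4.3}$$

with $N$ an integer. These choices depend only on $r$ and $\delta$.

For a boundary point $b$ of $F(A)$, take $y$ and $w$ from Lemma 3 and put

$$T=A(y)-(y\cdot b)I,\qquad T'=B(y)-(y\cdot b)I.$$

Each of these operators has at most $r-1$ eigenvalues below $-\varepsilon$. For $z\perp y$, let $A^\ell(z)$ and $B^\ell(z)$ be the compressions of $A(z)$ and $B(z)$ to the spectral subspaces of $T$ and $T'$, respectively, for $[-\tau_\ell,\tau_\ell]$. These are normalized pencils in $r-1$ variables.

The numbers $\bar\lambda_j(A^\ell(z))$ and $\bar\lambda_j(B^\ell(z))$, for unit $z$, are nondecreasing in $\ell$ and lie in $[-1,2]$. Each can therefore increase by more than $\sigma$ at no more than $3/\sigma$ steps. By the choice of $N$, some $\ell<N$ has both of the following properties.

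1. Neither $T$ nor $T'$ has an eigenvalue in $[-\tau_\ell,-\tau_{\ell+1})$.
2. For $j\le\kappa_{r-1}$ and $z$ in the net, these numbers increase by at most $\sigma$ from $\ell$ to $\ell+1$.

The eigenvalues are 1-Lipschitz in $z$, so the increase is at most $3\sigma$ for every unit $z\perp y$. Since $\varepsilon<\tau_\ell-\tau_{\ell+1}$, the operators $T$ and $T'$ have the same number $i\le r-1$ of eigenvalues below $-\tau_\ell$.

Put $\theta=\sigma\tau_\ell$, and for a unit vector $z\perp y$ define

$$M=\frac{A(y+\theta z)-(y\cdot b)I}{\theta},\qquad M'=\frac{B(y+\theta z)-(y\cdot b)I}{\theta}.$$

For $j\le\kappa_{r-1}$, Lemma 4 gives

$$|\bar\lambda_{i+j}(M)-\bar\lambda_j(A^\ell(z))|\le6\sigma,\qquad|\bar\lambda_{i+j}(M')-\bar\lambda_j(B^\ell(z))|\le6\sigma.$$

Since $i+j\le\kappa_r$ and $|y+\theta z|\le2$, we also have

$$|\bar\lambda_{i+j}(M)-\bar\lambda_{i+j}(M')|\le2\varepsilon/\theta\le\sigma.$$

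Thus $\Delta(A^\ell,B^\ell)\le13\sigma=\varepsilon'$. The space of $A^\ell$ contains $w$, and because $\varepsilon'<1$, the space of $B^\ell$ is nonzero as well.

By induction, the latter space contains a unit vector $w'$ such that the projections of $Q_B(w')$ and $b$ on $y^\perp$ differ by at most $\delta/2$. Their components along $y$ differ by $|w'\cdot T'w'|\le\tau_\ell\le\delta/2$. Hence

$$\operatorname{dist}(b,F(B))\le\delta\quad\text{for every boundary point }b\text{ of }F(A).\tag{4.4}$$

*Large dimensions.* Suppose one of the two pencils, which we call $G$, acts on a space of dimension at least $r^2$. Given any $r+1$ unit vectors $z$, choose a unit vector $h$ orthogonal to the first $r-1$ eigenvectors of each $G(z)$. Then $z\cdot Q_G(h)\ge\lambda_r(G(z))$ for all of them, and $|Q_G(h)|\le1$. Helly's theorem, applied in the unit ball of $\mathbb R^r$, yields a point $a$ with $z\cdot a\ge\lambda_r(G(z))$ for every unit $z$. Whichever pencil $G$ is,

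$$z\cdot a\ge\lambda_r(B(z))-\varepsilon\qquad(|z|=1).\tag{4.5}$$

Every point of the compact set $F(A)$ lies on a segment

$$u_t=b+t(a-b),\qquad0\le t\le1,$$

with $b$ a boundary point of $F(A)$. Put $\rho(t)=\operatorname{dist}(u_t,F(B))$. Suppose that $t<1$ and $\rho(t)>\varepsilon$, and let $z$ be the unit vector from $u_t$ towards a nearest point of $F(B)$. Lemma 3 and (4.5) give

$$z\cdot(a-u_t)\ge\rho(t)-\varepsilon>0.$$

Therefore $\rho(t')<\rho(t)$ for $t'$ slightly greater than $t$. Since $\rho$ is continuous, it never exceeds $\max\{\rho(0),\varepsilon\}$, and this is at most $\delta$ by (4.3) and (4.4).

*Small dimensions.* It remains to consider pairs whose dimensions are both less than $r^2$. If no $\varepsilon$ worked for these, there would be a sequence of such pairs with $\Delta\to0$ and with ranges at Hausdorff distance greater than $\delta$. Along a subsequence the dimensions are fixed and the pencils converge. The two limits have the same $r$ lowest eigenvalues but different ranges, contrary to Corollary 4. □
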